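# How Many Sites Does Wilks' Phenomenon Need? ℓ₀-Constrained Inference with Heterogeneous Data and a Shared Sparsity Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear model in which $K$ sites have a common global effect and draw their site-specific covariates from one $\ell_0$ budget. The budget may be large enough to fit a fixed fraction of the noise. We ask how many sites are needed for the resulting nonconvex profile likelihood to be asymptotically quadratic. For $n$ evenly divided observations and randomized global covariates, the answer is $K/\log n\to\infty$. Under this condition, and provided that the fit leaves enough residual degrees of freedom, a quadratic expansion holds for arbitrary site designs. If the fit retains the true covariates, the known-variance likelihood ratio is asymptotically chi-square with no rescaling. The estimated-variance ratio is inflated by a factor that can be estimated from the profile. The condition is sharp: whenever $K=O(\log n)$, there are designs for which both the expansion and Wilks' phenomenon fail. The main step shows that all nearly optimal sparse fits are close to one another, by recombining them across sites.

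**Keywords:** Multi-site studies, best subset selection, over-selection, profile likelihood, multiple valleys.

## 1. Introduction

A multicenter study often estimates one effect common to all centers while adjusting for different covariates at each center (Duan et al., 2022). Zhao and Shen (2024) formulate this as a linear model with a single $\ell_0$ constraint shared by the sites. When the budget $\kappa$ equals the true sparsity, their estimator coincides with the oracle estimator, and the constrained likelihood ratio has a chi-square limit. For a larger budget they prove over-selection consistency, meaning that every true covariate is retained, but they give no limit law.

Related results for sparse nuisance parameters also pass through the oracle estimator (Shi et al., 2019; Zhu et al., 2020). Another line of work allows the nuisance fit to absorb a fixed fraction of the noise. It gives rescaled chi-square limits (Sur et al., 2019) and normal limits with a degrees-of-freedom adjustment (Bellec and Zhang, 2023), but it relies on convexity. Best subset selection in this regime falls outside both theories. Its fitted values are discontinuous in the data, and moving the global effect by $n^{-1/2}$ may replace the selected model by a very different one.

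The site structure suggests a question that has no counterpart for a single data set: can the number of sites alone make this profile likelihood regular? Since Neyman and Scott (1948), many groups with their own nuisance parameters have been viewed as an obstacle to likelihood inference. Here they might help, because changes of model at different sites could average out. However, the shared budget makes these changes dependent. It can even force every site to change its model at once.

We determine when averaging prevails. For sites of equal size, it prevails for all designs exactly when $K/\log n\to\infty$. We take the global covariates to be randomized, as in a multicenter trial. Randomization also permits valid inference by cross-estimation or resampling (Wager et al., 2016; Candès et al., 2018). Our subject is the constrained likelihood itself.

Section 2 specifies the model, and Section 3 defines the profile likelihood and its distributed evaluation. Section 4 states the limit laws and their sharpness. Section 5 gives the underlying stability theorem, and Section 6 concludes. The proofs are in the appendices.

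### 1.1 Our Contribution

1. We prove a quadratic expansion of the $\ell_0$ profile likelihood when the largest site has $o(n/\log n)$ observations. It requires no eigenvalue condition, no minimal signal strength and no bound on the number of covariates.

2. Under over-selection consistency, we obtain Wilks' phenomenon even when the surplus covariates explain a fixed fraction of the noise. We also identify the efficiency loss and correct the estimated-variance test. To our knowledge, no earlier limit law covers best subset selection with general designs in this regime.

3. We show that the logarithm is necessary, by constructing a counterexample for every sequence $K=O(\log n)$.

4. We prove that, with many sites, all fits within a bounded distance of the optimal loss lie within $o_P(\sqrt n)$ of one another. In the pure-noise Gaussian model, this property is also necessary for Wilks' phenomenon.

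## 2. Heterogeneous Linear Model

Site $j\in\{1,\dots,K\}$ observes
$$Y_j=X_j\theta^0+W_j\beta_j^0+\varepsilon_j,\qquad \varepsilon_j\sim N(0,\sigma^2I_{n_j}),$$
with independent errors. The global effect is $\theta^0\in\mathbb R^d$. The matrices $W_j\in\mathbb R^{n_j\times p_j}$ are deterministic and arbitrary. Stacking the sites gives $Y=X\theta^0+W\beta^0+\varepsilon$, with $W$ block diagonal.

Let $A^0$ be the support of $\beta^0$, and put $n=\sum_jn_j$ and $m=\max_jn_j$. We keep $d$ and $\sigma$ fixed as $n\to\infty$. Everything else may depend on $n$. For $z\in\mathbb R^n$, $z_j$ denotes its block at site $j$.

## 3. Constrained Profile Likelihood

Let $U$ be a possibly empty set of site-specific coordinates exempt from the budget, such as site intercepts. The global effect is also exempt. Define
$$\mathcal C=\{W\beta:\|\beta_{U^c}\|_0\le\kappa\},\qquad f(z)=\min_{c\in\mathcal C}\|z-c\|^2,\qquad R(\theta)=f(Y-X\theta).$$
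The set $\mathcal C$ is a finite union of subspaces. Let $\widehat c(z)$ be a nearest point to $z$, with ties broken by a fixed ordering of these subspaces.

For a fixed nonempty $B\subset\{1,\dots,d\}$, we test $H_0:\theta^0_B=0$. Let $\widehat\theta^1$ be any global minimizer of $R$, and let $\widehat\theta^0$ be any minimizer subject to $\theta_B=0$. The constrained log-likelihood ratios with known and estimated variance are
$$\Lambda_n^\sigma=\frac{R(\widehat\theta^0)-R(\widehat\theta^1)}{\sigma^2},\qquad \Lambda_n=n\log\frac{R(\widehat\theta^0)}{R(\widehat\theta^1)}.$$
Zhao and Shen (2024) use the estimated-variance form.

Put $\mu=W_{U^c}\beta^0_{U^c}$, $y=\mu+\varepsilon$ and $r=y-\widehat c(y)$. Translation by the column space of $W_U$ preserves $\mathcal C$, so $R(\theta^0+\theta)=f(y-X\theta)$.

### 3.1 Algorithm

Evaluating $R(\theta)$ requires no exchange of individual data. Site $j$ reports its smallest residual sum of squares $R_j(\theta,k)$ for each budget $k\le\min(\kappa,n_j)$. The server then minimizes $\sum_jR_j(\theta,k_j)$ subject to $\sum_jk_j\le\kappa$ by dynamic programming. The local subset searches may still be expensive.

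The following procedure estimates the curvature and minimizer of the profile by finite differences, as in semiparametric theory (Murphy and van der Vaart, 2000).

**Algorithm 1** Quadratic interpolation of the profile

1. Choose a preliminary estimator $\bar\theta$.
2. In one round, evaluate $R(\bar\theta)$ and $R_i^\pm=R(\bar\theta\pm e_i/\sqrt n)$ for the coordinate vectors $e_1,\dots,e_d$.
3. Return $\widetilde a=(R_1^++R_1^-)/2-R(\bar\theta)$ and $\widetilde\theta_i=\bar\theta_i-(R_i^+-R_i^-)/(4\widetilde a\sqrt n)$.

## 4. Theoretical Results

### 4.1 Assumptions

The degrees of freedom of the nuisance fit at noise variance $v$ are
$$\mathrm{df}(v)=v^{-1/2}\,\mathbb E\langle\zeta,\widehat c(\mu+\sqrt v\,\zeta)\rangle,\qquad\zeta\sim N(0,I_n).$$
This is the covariance definition of Efron (2004). It includes the cost of searching over subsets (Tibshirani, 2015).

**Assumption 1** (Randomized global covariates). The rows $x_i$ of $X$ are independent of one another and of $\varepsilon$, with mean zero and covariance $I_d$. They are either all Gaussian or all bounded by a constant.

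Fix a constant $L\ge1$ such that $\mathbb E\phi(u^\top x_i)\le\mathbb E\phi(LZ)$ for all $i$, all unit vectors $u$ and all convex $\phi$, where $Z\sim N(0,1)$. Gaussian rows allow $L=1$. Rows with norm at most $b$ allow $L=b\sqrt{\pi/2}$.

**Assumption 2** (Many sites). $m\log n/n\to0$.

For sites of equal size, this says $K/\log n\to\infty$.

**Assumption 3** (Bounded signal energy). For a constant $c_1$, $\|\mu_j\|^2\le c_1n_j$ for all $j$.

**Assumption 4** (Residual degrees of freedom). For a constant $c_2\in(0,1)$,
$$L^2\sup_{v\ge\sigma^2}\mathrm{df}(v)\le(1-c_2)n.$$

If $\mu=0$ and $X$ is Gaussian, Assumption 4 says only that the fit leaves a fixed fraction of the noise unexplained. If $U=\emptyset$ and $\kappa\ge|A^0|$, the basic inequality for least squares gives $\mathrm{df}(v)\le2\mathbb E\max_{|S|\le2\kappa}\|P_S\zeta\|^2$, where $P_S$ projects onto the columns in $S$. Assumption 4 then holds whenever $\kappa\log(ep/\kappa)/n$ is below a small constant, where $p=\sum_jp_j\ge\kappa$.

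### 4.2 Constrained likelihood ratio testing

**Theorem 4.1.** *Let $U=\emptyset$, and let $H_0$ and Assumptions 1 and 2 hold. Suppose that, with probability tending to one,*

1. *the site-specific coefficients fitted with $\widehat\theta^0$ and with $\widehat\theta^1$ have supports containing $A^0$;*
2. *$a_n:=R(\widehat\theta^1)/(n\sigma^2)\ge1-L^{-2}+c_0$ for a constant $c_0>0$.*

*Then*
$$\Lambda_n^\sigma\xrightarrow{d}\chi^2_{|B|},\qquad a_n\Lambda_n\xrightarrow{d}\chi^2_{|B|},\qquad\sqrt{na_n}\,(\widehat\theta^1-\theta^0)\xrightarrow{d}N(0,\sigma^2I_d).$$

Condition 1 is over-selection consistency for the global minimizers. It is automatic if $A^0=\emptyset$. It also holds if every admissible model that omits part of $A^0$ is at distance at least $3\sigma\sqrt n$ from $X\theta^0+W\beta^0$. Condition 2 reads $a_n\ge c_0$ for Gaussian covariates, and $a_n\ge1-2/\pi+c_0$ for a fair $\pm1$ treatment assignment.

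**Remark 1.** If $n_j=1$, $W_j=1$, $\beta^0=0$ and $\kappa/n\to\alpha\in(0,1)$, the estimator is least trimmed squares (Rousseeuw, 1984). For Gaussian $X$, $a_n$ tends to $\mathbb E[Z^2I(|Z|\le z)]$, where $\mathbb P(|Z|>z)=\alpha$. This is the known Gaussian efficiency of that estimator. At $\alpha=0.05$ it is about $0.72$, so a nominal 5% test based on $\Lambda_n$ has asymptotic size about 9.6%.

The number of sites in Theorem 4.1 cannot be reduced.

**Theorem 4.2.** *Let $n_j=n/K$ with $1\le K\le C_0\log n$, for any constant $C_0$. Let $d=1$, $X\sim N(0,I_n)$, $U=\emptyset$, $\theta^0=0$ and $\beta^0=0$. There are deterministic designs $W_j$ and budgets $\kappa\le n^{1/10}$ such that $a_n\to1/4$ in probability and*
$$\limsup_{n\to\infty}\mathbb E\Lambda_n^\sigma<1 .$$
*Thus every hypothesis of Theorem 4.1 except Assumption 2 holds, but no subsequence of $\Lambda_n^\sigma$ converges in law to $\chi_1^2$. The expansion (1) below also fails.*

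### 4.3 General nuisance signals

The next theorem makes no selection assumption. It allows weak signals, dense signals and budgets smaller than $|A^0|$.

**Theorem 4.3.** *Under Assumptions 1–4, put*
$$\widehat a=\frac{\langle\varepsilon,r\rangle}{n\sigma^2},\qquad Z_n=\frac{X^\top r}{\|r\|}.$$
*Then $\mathbb P(\widehat a\ge c_2/2)\to1$ and $Z_n\xrightarrow{d}N(0,I_d)$. Uniformly for $t$ in bounded sets,*
$$R(\theta^0+t/\sqrt n)-R(\theta^0)=\widehat a\|t\|^2-\frac{2\|r\|}{\sqrt n}\,t^\top Z_n+o_P(1).\tag{1}$$
*Moreover, $\sqrt n(\widehat\theta^1-\theta^0)=\|r\|Z_n/(\widehat a\sqrt n)+o_P(1)$. Under $H_0$,*
$$\Lambda_n^\sigma=\frac{\|r\|^2}{\langle\varepsilon,r\rangle}\|Z_{n,B}\|^2+o_P(1),\qquad\Lambda_n=\frac{\|Z_{n,B}\|^2}{\widehat a}+o_P(1).\tag{2}$$
*If $\bar\theta-\theta^0=O_P(n^{-1/2})$, Algorithm 1 gives $\widetilde a=\widehat a+o_P(1)$ and $\widetilde\theta=\widehat\theta^1+o_P(n^{-1/2})$. In particular, $\widetilde a\Lambda_n\xrightarrow{d}\chi^2_{|B|}$ under $H_0$.*

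One may take $\bar\theta=\widehat\theta^1$ or, if $U=\emptyset$, $\bar\theta=(X^\top X)^{-1}X^\top Y$. The corrected statistic $\widetilde a\Lambda_n$ uses neither $\sigma$ nor the true sparsity.

**Remark 2.** Since $\|r\|^2=\langle\varepsilon,r\rangle+\langle\mu,r\rangle$, the first factor in (2) equals one exactly when the residual is orthogonal to the signal. Over-selection consistency supplies this orthogonality.

## 5. Stability of Nearly Optimal Fits

### 5.1 Setup and Notation

For $T\ge0$, define the set of nearly optimal fits
$$\mathcal V_T(z)=\{c\in\mathcal C:\|z-c\|^2\le f(z)+T\}.$$
Moving $\theta$ by $O(n^{-1/2})$ moves the optimal fit within $\mathcal V_T(y)$ for some $T=O_P(1)$. The regularity of the profile therefore depends on the diameter of this set.

### 5.2 A Single Valley

**Theorem 5.1.** *Under Assumptions 2 and 3, for arbitrary $W_j$, $U$ and $\kappa$, and every fixed $T$,*
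$$\operatorname{diam}\mathcal V_T(y)=o_P(\sqrt n).$$

This is a bounded-excess version of the asymptotic essential uniqueness of Aldous (2001). Chatterjee (2008) and Ding et al. (2015) studied the opposite phenomenon, showing that a Gaussian field with a superconcentrated maximum has many distant near-maximizers. From the latter paper we borrow two devices: conditioning on most of the noise, and testing a near-optimal set against fresh noise.

Our proof has two further ingredients. The first is recombination. Divide the sites into a fixed number of groups. There are only polynomially many ways to share the budget among the groups, and fits with the same shares can be spliced together. If $\mathcal V_T(y)$ contained exponentially many distant fits in $T$, with $\log n\ll T\ll\min(n/m,\sqrt n)$, splicing would produce more near-optimal fits than Gaussian noise permits. The second ingredient is an inequality for gradients of convex functions. It turns this subexponential count into a single valley at bounded $T$.

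The next result gives a converse, and it does not use the site structure.

**Proposition 5.2.** *Let $d=1$, $X\sim N(0,I_n)$, $\theta^0=0$ and $\mu=0$. Then $\mathbb E\Lambda_n^\sigma\le1$ for every $n$, design and budget. If*
$$\liminf_{n\to\infty}\mathbb P\big(\operatorname{diam}\mathcal V_T(y)\ge\delta\sqrt n\big)>0$$
*for some fixed $T,\delta>0$, then $\limsup\mathbb E\Lambda_n^\sigma<1$ and (1) fails.*

**Remark 3.** The logarithm comes from sharing the budget. If each site has its own budget, Theorems 4.3 and 5.1 hold with Assumption 2 weakened to $m/n\to0$. The required change is given after Lemma D.2.

## 6. Summary

With a shared $\ell_0$ budget and sites of equal size, $K/\log n\to\infty$ is the exact condition under which the profile likelihood is regular for all site designs. Under this condition, over-selection reduces the efficiency of the global estimator to $a_n$ and inflates the estimated-variance likelihood ratio by $1/a_n$. The known-variance ratio keeps its chi-square limit.

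The results concern global minimizers, Gaussian errors and a fixed number of randomized global covariates. They do not describe the output of a difference-of-convex algorithm when $\kappa>|A^0|$. The counterexample uses exponentially many, highly collinear covariates. We do not know whether fewer sites suffice when the number of covariates is polynomial in $n$.

## A. Basic Properties of the Constrained Fit

By scaling, we take $\sigma=1$ in all proofs. Constants $C$ do not depend on $n$, and "with high probability" means with probability tending to one. The symbols $\zeta,\zeta',\zeta_i$ denote independent standard normal vectors.

The function $\sqrt f$ is 1-Lipschitz and positively homogeneous. Also, $\widehat c(z)\perp z-\widehat c(z)$, so $\|\widehat c(z)\|\le\|z\|$. The function
$$g(z)=\|z\|^2-f(z)=\max_{c\in\mathcal C}\{2\langle z,c\rangle-\|c\|^2\}$$
is convex, with subgradient $2\widehat c(z)$. For $c\in\mathcal V_T(z)$ and any $h$,
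$$g(z+h)\ge g(z)-T+2\langle h,c\rangle,\qquad\|z_j-c_j\|^2\le\|z_j\|^2+T.\tag{3}$$
The second bound holds because replacing $c_j$ by zero preserves feasibility.

Let $G(v)=\mathbb Eg(\mu+\sqrt v\,\zeta)$. Integrating the subgradient along a ray gives
$$G(v')-G(v)=\int_v^{v'}\mathrm{df}(\tau)\,d\tau.\tag{4}$$
Under Assumption 3, Cauchy–Schwarz gives $\mathrm{df}(v)\le Cn$ for $v\ge1/2$. For $v\le1$, chi-square tail bounds show that $z=\mu+\sqrt v\,\zeta$ satisfies, with high probability,
$$\|z\|^2\le Cn,\qquad\max_j\|z_j\|^2\le C(m+\log n).\tag{5}$$

We use two standard facts; see Boucheron et al. (2013).

* *Convex Poincaré inequality.* Suppose $\xi$ has independent coordinates, each standard normal or bounded by a constant. For convex $\phi$ with subgradient $\nabla\phi$, we have $\operatorname{Var}\phi(\xi)\le C\,\mathbb E\|\nabla\phi(\xi)\|^2$.
* *Width bounds.* Write $w(\mathcal P)=\mathbb E\sup_{c\in\mathcal P}\langle\zeta,c\rangle$. For finite $\mathcal P$, $w(\mathcal P)\le\max_{c\in\mathcal P}\|c\|\sqrt{2\log|\mathcal P|}$. If $\mathcal P$ is $\rho$-separated, Sudakov's inequality gives $w(\mathcal P)\ge\rho\sqrt{\log|\mathcal P|}/C$.

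Under Assumptions 1 and 3, the first fact gives, for fixed $\alpha$ and $\theta$,
$$g(\mu+\alpha\varepsilon-X\theta)=\mathbb Eg(\mu+\alpha\varepsilon-X\theta)+O_P(\sqrt n).\tag{6}$$

## B. Proofs of Theorems 4.1 and 4.3

**Proof of Theorem 4.3.** Define
$$D(\theta)=g(y-X\theta)-g(y)+2\langle X\theta,\widehat c(y)\rangle.$$
This function is convex and nonnegative, with $D(0)=0$, and
$$f(y-X\theta)-f(y)=\|X\theta\|^2-2\langle X\theta,r\rangle-D(\theta).\tag{7}$$
Apply the definition of $L$ one coordinate at a time, and then use (4) and Assumption 4. This gives
$$\mathbb ED(\theta)=\mathbb Eg(y-X\theta)-G(1)\le G(1+L^2\|\theta\|^2)-G(1)\le(1-c_2)n\|\theta\|^2.\tag{8}$$

*Step 1: an integral representation.* Fix a unit vector $u$. For $0\le\tau\le1$, put
$$\xi=Xu,\qquad\varepsilon^\tau=\varepsilon-\tau\xi,\qquad r^\tau=\mu+\varepsilon^\tau-\widehat c(\mu+\varepsilon^\tau).$$
For each coordinate $i$,
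$$\begin{aligned}
|\mathbb E[\xi_i\mid\varepsilon^\tau]+\tau\varepsilon_i^\tau|&\le C\tau^2\{1+(\varepsilon_i^\tau)^2\},\\
\operatorname{Var}(\xi_i\mid\varepsilon^\tau)&\le\min\{C,\ 1+C\tau(1+|\varepsilon_i^\tau|)\}.
\end{aligned}\tag{9}$$
For Gaussian $\xi_i$, the conditional mean and variance are $-\tau\varepsilon_i^\tau/(1+\tau^2)$ and $1/(1+\tau^2)$, so (9) holds. For bounded $\xi_i$, conditioning tilts its law by $\exp(-\tau\varepsilon_i^\tau x-\tau^2x^2/2)$. The tilted mean and variance have bounded first and second derivatives in the two tilt parameters. Taylor's formula at zero then gives (9).

We have $f(y-s\xi)-f(y)=-2\int_0^s\langle\xi,r^\tau\rangle\,d\tau$. Set $A_\tau=\langle\xi-\mathbb E[\xi\mid\varepsilon^\tau],r^\tau\rangle$. By (9), for $s\le1$,
$$\begin{gathered}
f(y-s\xi)-f(y)=2\int_0^s\tau\langle\varepsilon^\tau,r^\tau\rangle\,d\tau+\Omega(su),\\
\|\Omega(su)\|_{L^2}\le2s\sup_{\tau\le s}\|A_\tau\|_{L^2}+Cns^3.
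\end{gathered}\tag{10}$$
Given $\varepsilon^\tau$, the vector $r^\tau$ is fixed and the $\xi_i$ are independent. Hence
$$\mathbb EA_\tau^2\le\mathbb E\big[\|r^\tau\|^2\max_i\operatorname{Var}(\xi_i\mid\varepsilon^\tau)\big]\le Cn.\tag{11}$$

*Step 2: positive curvature.* Let $\gamma=c_2/2$, let $\eta\in(0,1/2)$, and put $e=\varepsilon-X\theta$. By convexity,
$$2\gamma\langle e,\widehat c(\mu+e)\rangle\le g(\mu+(1+\gamma)e)-g(\mu+e).$$
With high probability, replacing $e$ by $\varepsilon$ changes the right side by at most $C\eta n$, uniformly for $\|\theta\|\le2\eta$. By (4), (6) and Assumption 4, the resulting expression is at most $(2\gamma+\gamma^2)(1-c_2)n+o_P(n)$.

Also, $\langle e,\mu+e\rangle\ge n-C\eta n-o_P(n)$, and $1-(1+\gamma/2)(1-c_2)\ge3c_2/4$. Thus, for every sufficiently small fixed $\eta$, with high probability,
$$\langle e,\mu+e-\widehat c(\mu+e)\rangle\ge c_2n/2\qquad\text{for all }\|\theta\|\le2\eta.\tag{12}$$
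Taking $\theta=0$ gives $\widehat a\ge c_2/2$. Since $n\widehat a\le\|\varepsilon\|\|r\|$ and $\|r\|\le\|y\|$, both $\widehat a$ and $\|r\|^2/n$ lie between positive constants with high probability.

*Step 3: the expansion.* Fix $t\ne0$, and write $t/\sqrt n=su$ with $\|u\|=1$. Let $\operatorname{exc}(c)=\|y-c\|^2-f(y)$. Then
$$D(\theta)=\max_{c\in\mathcal C}\{-2\langle X\theta,c-\widehat c(y)\rangle-\operatorname{exc}(c)\},$$
and the maximum is attained at $c=\widehat c(y-X\theta)$. Using this same $c$ at $2\theta$ gives $D(2\theta)\ge2D(\theta)+\operatorname{exc}(c)$.

It follows that all the fits $\widehat c(y-\tau\xi)$, $0\le\tau\le s$, belong to $\mathcal V_T(y)$ with $T=D(2su)$. This value of $T$ is $O_P(1)$ by (8). Theorem 5.1 therefore gives
$$n^{-1/2}\sup_{\tau\le s}\|\widehat c(y-\tau\xi)-\widehat c(y)\|\to0\tag{13}$$
in probability. Since $\|\widehat c(z)\|\le\|z\|$, the convergence also holds in $L^4$.

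By (13), the integral term in (10) equals $\widehat a\|t\|^2+o_{L^2}(1)$. By (9), (11) and (13), $\sup_{\tau\le s}\mathbb EA_\tau^2\le\mathbb E\|r\|^2+o(n)$. Put
$$V=s^2\|\xi\|^2-D(su)-\widehat a\|t\|^2.$$
Comparing (7) with (10), we obtain
$$\mathbb E\big(V-2s\langle\xi,r\rangle\big)^2\le4s^2\mathbb E\|r\|^2+o(1).\tag{14}$$

Given $y$, $D(su)$ is a convex function of $\xi$, with subgradient $-2s\{\widehat c(y-s\xi)-\widehat c(y)\}$. The Poincaré inequality and (13) give $\mathbb E\operatorname{Var}(D(su)\mid y)\to0$. Since $\operatorname{Var}(s^2\|\xi\|^2)\to0$ and $\widehat a$ is a function of $y$, we get $\mathbb E\operatorname{Var}(V\mid y)\to0$.

The variable $s\langle\xi,r\rangle$ has conditional mean zero and bounded second moment $s^2\mathbb E\|r\|^2$. Hence the cross term in (14) tends to zero, and the left side equals $\mathbb EV^2+4s^2\mathbb E\|r\|^2+o(1)$. Therefore $\mathbb EV^2\to0$.

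We have shown that $D(t/\sqrt n)+\widehat a\|t\|^2\to\|t\|^2$ in probability for each $t$. These functions of $t$ are convex with high probability. Pointwise convergence in probability of convex functions to a finite deterministic limit is uniform on compact sets (Pollard, 1991). Together with (7), this proves (1).

*Step 4: localization.* We show that
$$\sup\{\|\theta\|:f(y-X\theta)\le f(y)\}=O_P(n^{-1/2}).\tag{15}$$
By (6) and (8), for each fixed $\theta$,
$$f(y-X\theta)-f(y)\ge c_2n\|\theta\|^2-o_P(n).$$
The bound is uniform on compact sets, because $\sqrt f$ is Lipschitz and $\|X\|_{\rm op}=O_P(\sqrt n)$. In particular, with high probability, $f(y-X\theta)>\|y\|^2$ on a sphere of sufficiently large fixed radius. For $\theta$ on that sphere and $\lambda\ge1$,
$$\sqrt{f(y-\lambda X\theta)}\ge\lambda\sqrt{f(y-X\theta)}-(\lambda-1)\|y\|>\|y\|\ge\sqrt{f(y)}.$$
This excludes all $\|\theta\|\ge\eta$, for any fixed $\eta>0$.

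Now consider $M/\sqrt n\le\|\theta\|\le\eta$, where $M$ is a large constant. Put $q=1+c_2/50$. Fix a polytope with vertices on the unit sphere that contains the ball of radius $1/q$. Let $\mathcal N$ consist of its vertices multiplied by those integer powers of $q$ that lie in $[M/\sqrt n,2\eta]$. Each $\theta$ under consideration is a convex combination of points of $\mathcal N$ with norm at most $q^2\|\theta\|$.

At a point $\theta\in\mathcal N$ of norm $s$, (10), (11) and Chebyshev's inequality give
$$\mathbb P\big(|\Omega(\theta)|>c_2ns^2/8\big)\le C\{(ns^2)^{-1}+s^2\}.$$
These bounds sum over $\mathcal N$ to at most $C(M^{-2}+\eta^2)$. Furthermore, outside an event of probability $CM^{-2}+o(1)$,
$$\big|\|X\theta\|^2-2\langle X\theta,r\rangle-n\|\theta\|^2\big|\le c_2n\|\theta\|^2/16\qquad\text{for all }\|\theta\|\ge M/\sqrt n.\tag{16}$$

Outside these exceptional events, (7), (10), (12) and (16) give $D(\theta)\le(1-c_2/4)n\|\theta\|^2$ on $\mathcal N$. By convexity, throughout the annulus,
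$$D(\theta)\le q^4(1-c_2/4)n\|\theta\|^2\le(1-c_2/8)n\|\theta\|^2.$$
By (7) and (16), $f(y-X\theta)>f(y)$ there. Taking $M$ large and $\eta$ small proves (15).

*Step 5: the limit laws.* By (3), (5) and Assumption 2, $\|r\|_\infty\le\max_j\|y_j\|=o_P(\sqrt n)$. The Lindeberg theorem, applied conditionally on $y$, gives $Z_n\xrightarrow{d}N(0,I_d)$.

By (15), $\widehat\theta^1-\theta^0=O_P(n^{-1/2})$. The same holds for $\widehat\theta^0$ under $H_0$. Minimizing (1), with and without the restriction $t_B=0$, gives the expansion of $\widehat\theta^1$ and the first formula in (2). The second follows because both minimized losses equal $\|r\|^2+O_P(1)$. Finally, evaluating (1) at the $2d+1$ points in Algorithm 1 proves the claims about $\widetilde a$ and $\widetilde\theta$. □

**Proof of Theorem 4.1.** Consider the auxiliary problem with exempt set $A^0$ and budget $\kappa-|A^0|$. Its feasible set is contained in the original one. By condition 1, both original fits solve the corresponding auxiliary problems with high probability.

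Let $f$ and $r$ now refer to the auxiliary problem. It has $\mu=0$, so Assumption 3 holds and $\langle\varepsilon,r\rangle=\|r\|^2$. By homogeneity, $\mathrm{df}(v)=n-\mathbb Ef(\varepsilon)$ for every $v$.

We have $f(\varepsilon)\ge na_n$, and Gaussian concentration gives $f(\varepsilon)-\mathbb Ef(\varepsilon)=o_P(n)$. Condition 2 therefore implies $L^2\mathrm{df}(v)\le(1-c_0+o(1))n$, so Assumption 4 holds. Theorem 4.3 applies, with $\widehat a=\|r\|^2/n=a_n+o_P(1)$, and gives all three limits. □

## C. Proof of Theorem 4.2

Each site will offer $Q$ pools of random directions. The budget will force all sites to use pools with the same label, by a convexity device in the spirit of Behrend (1946). The losses of the $Q$ labels then form a random energy model (Derrida, 1981), in which two distant fits nearly tie. Throughout, $n$ is sufficiently large and $y=\varepsilon$.

*Step 1: the number of labels.* Let $E_{jq}$ be independent standard exponential variables, and put
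$$H_q=\tfrac12\sum_{j=1}^K\log E_{jq},\qquad\psi(k)=\mathbb E\min_{q\le k}H_q.$$
We have $\psi(1)\le0$ and $\mathbb Ee^{-H_q}=\pi^{K/2}$. Jensen's inequality gives $\psi(k)\ge-\log k-K$.

Let $I=\lfloor\log_2n^{1/20}\rfloor$. By telescoping, some $Q\in\{2,4,\dots,2^I\}$ satisfies
$$\psi(Q/2)-\psi(Q)\le\log2+K/I\le C.$$
The last inequality uses $K\le C_0\log n$. For this $Q$,
$$\mathbb E\Big|\min_{q\le Q/2}H_q-\min_{Q/2<q\le Q}H_q\Big|=2\{\psi(Q/2)-\psi(Q)\}\le C.\tag{17}$$

*Step 2: directions and prices.* Set
$$k_0=3K^2Q,\qquad\kappa=(K+1)Kk_0+K,\qquad m'=m-\kappa.$$
Then $\kappa\le n^{1/10}$ and $m'/m\to1$. Write each site's sample space as $\mathbb R^\kappa\oplus\mathbb R^{m'}$, and let $y_j'$ be the second component of $y_j$.

For $1\le q\le Q$, define prices $P_{jq}$ and offsets $\gamma_{jq}$ by
$$\begin{aligned}
P_{jq}&=k_0+q,&\gamma_{jq}&=-(Q-q)^2\log^3n\qquad(j<K),\\
P_{Kq}&=k_0-(K-1)q,&\gamma_{Kq}&=(K-1)(Q-q)^2\log^3n.
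\end{aligned}$$
Note that $|\gamma_{jq}|\le n^{1/9}$.

Let $F$ be the distribution function of $\mathrm{Beta}((m'-1)/2,1/2)$. This is the law of the squared sine of the angle between a fixed vector and a uniform direction in $\mathbb R^{m'}$. Pool $(j,q)$ consists of $\lceil e^{\gamma_{jq}}/F(1/4)\rceil$ independent uniform directions, each with price $P_{jq}$. The pools are independent of one another and of the data.

Call a collection of directions *affordable* if its total price is at most $Kk_0$. Its *loss* is the sum over $j$ of the squared distance from $y_j'$ to the span of its directions at site $j$. An affordable collection has at most $K$ directions, because $(K+1)(k_0-KQ)>Kk_0$.

*Step 3: a design with these prices.* Represent a direction $\omega$ of price $P$ by a bundle of $(K+1)P$ columns $(h_i,\eta\omega)$, where $\sum_ih_i=0$ and $\eta>0$ is small. The span of the full bundle contains $(0,\omega)$. At each site, also include finitely many columns $(h,0)$, so that every $z\in\mathbb R^\kappa$ is within $\|z\|/n$ of one of the lines $\mathbb Rh$.

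Choose the first components generically subject to the bundle relations. Then any set of at most $\kappa$ of them at a site is linearly independent unless it contains a full bundle.

Consider at most $\kappa$ columns at one site. In each full bundle, replace one column by $(0,\omega)$, which leaves the span unchanged. The other columns now have independent first components. As $\eta\to0$, the span therefore converges to the direct sum of a subspace of $\mathbb R^\kappa$ and the span of the directions with full bundles. There are finitely many sets of columns. Fix $\eta$ so that all their orthogonal projections are within $n^{-2}$ of their limits in operator norm.

The full bundles among any $\kappa$ columns form an affordable collection, since $\lfloor\kappa/(K+1)\rfloor=Kk_0$. Conversely, every affordable collection leaves room for one extra column $(h,0)$ per site. We draw two conclusions.

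* The value $f(y)$ differs from the smallest affordable loss by at most $n^{-2}\|y\|^2$.
* Each affordable collection gives a fit $c\in\mathcal C$ whose second components are the corresponding projections of the $y_j'$. The value $\|y-c\|^2$ exceeds the collection's loss by at most $n^{-2}\|y\|^2$.

*Step 4: the best collections use a common label.* Let $b_{jq}$ be the smallest squared sine between $y_j'$ and a direction in pool $(j,q)$. If that pool has size $N_{jq}$, the variables
$$E_{jq}=-N_{jq}\log\{1-F(b_{jq})\}$$
are independent standard exponentials. With high probability, for all $j,q$, we have $|\log E_{jq}|\le\log n$ and $\|y_j'\|^2=m'\{1+O(n^{-1/3})\}$. Since $N_{jq}$ is exponentially large in $m'$,
$$\log F(b_{jq})-\log F(1/4)=\log E_{jq}-\gamma_{jq}+O(1/n).$$
Uniformly for $b\le1/2$,
$$\frac{F(b)}{F'(b)}=b\int_0^1\tau^{(m'-3)/2}\Big(\frac{1-b}{1-b\tau}\Big)^{1/2}d\tau=\frac{2b}{m'}\{1+O(1/m')\}.$$
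Inverting $\log F$ near $1/4$ gives
$$\|y_j'\|^2b_{jq}=\tfrac14\|y_j'\|^2+\tfrac12(\log E_{jq}-\gamma_{jq})+O(n^{-2/9}).\tag{18}$$

Put $S=\frac14\sum_j\|y_j'\|^2$. Taking the best direction with label $q$ at every site costs exactly $Kk_0$. By (18), its loss is $S+H_q+o(1)$, where $H_q\le K\log n/2$.

Suppose an affordable collection leaves $k\ge1$ sites empty. At least $K-2k$ sites then have exactly one direction. Its loss is at least
$$km'+(K-2k)m'/4-o(m')\ge S+m'/2-o(m'),$$
so it is not optimal.

Every other affordable collection has one direction per site. Its labels $q_1,\dots,q_K$ satisfy $\sum_{j<K}(q_j-q_K)\le0$. Hence
$$\frac{\sum_j\gamma_{jq_j}}{\log^3n}=2(Q-q_K)\sum_{j<K}(q_j-q_K)-\sum_{j<K}(q_j-q_K)^2\le-\sum_{j<K}(q_j-q_K)^2.$$
If the labels are not all equal, its loss is at least $S+(\log^3n-K\log n)/2-o(1)$. It is again not optimal. Therefore
$$f(y)=S+\min_{q\le Q}H_q+o_P(1).\tag{19}$$

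*Step 5: two distant fits.* By (17) and (19), there is a constant $T$ such that, with probability at least $3/4$, the fits of two different labels belong to $\mathcal V_T(y)$.

The projection of $y_j'$ onto the best direction in pool $(j,q)$ has a component orthogonal to $y_j'$. Its squared norm is
$$\|y_j'\|^2b_{jq}(1-b_{jq})=(3/16+o(1))m'.$$
Given $y$ and the angles, these components have independent uniform directions in $(y_j')^\perp$. A union bound shows that, with high probability, they are asymptotically orthogonal for all $j$ and all pairs of labels. Fits with different labels therefore have squared distance at least $(3/8-o(1))n$.

By averaging over the pools, we can fix a design for which, with probability at least $1/2$, both $\operatorname{diam}\mathcal V_T(y)\ge\sqrt n/2$ and $f(y)/n=1/4+o(1)$. Gaussian concentration of $\sqrt f$ then gives $f(y)/n\to1/4$ in probability for this design.

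Proposition 5.2 gives $\limsup\mathbb E\Lambda_n^\sigma<1$ and the failure of (1). It also gives $a_n=\{f(y)-\Lambda_n^\sigma\}/n\to1/4$. Fatou's lemma excludes convergence to $\chi_1^2$ along any subsequence. □

## D. Proof of Theorem 5.1

In the first two lemmas, $z=\mu+\sqrt v\,\zeta$ with $v=v_n\in[1/2,1]$. The first is an analogue of Lemma 2.3 in the arXiv version of Ding et al. (2015).

**Lemma D.1.** *For every $T>0$, $\mathbb Ew(\mathcal V_T(z))\le C\sqrt{nT}$.*

**Proof.** Apply (3) with $h=s\zeta'$, maximize over $c$, and take expectations. By (4),
$$2s\,\mathbb Ew(\mathcal V_T(z))\le T+G(v+s^2)-G(v)\le T+Cns^2.$$
Take $s=\sqrt{T/n}$. □

By Assumption 2, we can choose $T_n$ such that
$$T_n/\log n\to\infty,\qquad T_n(m+\log n+T_n)/n\to0.\tag{20}$$

**Lemma D.2** (Recombination). *Fix $\delta>0$. Let $N$ be the largest size of a $\delta\sqrt n$-separated subset of $\mathcal V_{T_n}(z)$. Then $\log N=o_P(T_n)$.*

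**Proof.** Fix $\gamma>0$ and an integer $M$. Suppose that (5) holds and $N\ge e^{\gamma T_n}$. Choose a $\delta\sqrt n$-separated subset of size $N_0=\lceil e^{\gamma T_n}\rceil$. By (3), any two of its points satisfy
$$\|c_j-c_j'\|^2\le b:=C(m+\log n+T_n)\qquad\text{for all }j.$$

Assign the sites independently and uniformly to groups $J_1,\dots,J_M$. For two distinct chosen points and a group $J$, Chernoff's bound gives
$$\mathbb P\Big(\|c_J-c_J'\|^2<\frac{\delta^2n}{2M}\Big)\le\exp\Big(-\frac{\delta^2n}{8Mb}\Big).$$
By (20), this bound times $MN_0^2$ tends to zero. Thus there is a partition for which the chosen points are $\delta\sqrt{n/(2M)}$-separated within every group. Fix such a partition.

Let $k_j(c_j)\le n_j$ be the least number of nonexempt columns needed to represent $c_j$. Feasibility of $c$ means $\sum_jk_j(c_j)\le\kappa$. Give each chosen point the label
$$\Big(\sum_{j\in J_l}k_j(c_j),\ \big\lceil\|z_{J_l}-c_{J_l}\|^2\big\rceil\Big)_{l=1}^M.$$
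There are at most $(Cn)^{2M}=e^{o(T_n)}$ labels. For large $n$, some label is therefore shared by a set $\mathcal P$ of at least $e^{\gamma T_n/2}$ points.

Let $\mathcal P_l$ be the restriction of $\mathcal P$ to $J_l$. Choose one element from each $\mathcal P_l$ and join them. The common label shows that the resulting fit is feasible, with loss at most $f(z)+T_n+M$. Thus
$$\mathcal P_1\times\dots\times\mathcal P_M\subset\mathcal V_{T_n+M}(z).$$
Widths add over products, so Sudakov's inequality gives
$$w(\mathcal V_{T_n+M}(z))\ge\sum_{l=1}^Mw(\mathcal P_l)\ge\delta\sqrt{M\gamma nT_n}/C,$$
where $C$ does not depend on $M$. By Lemma D.1 and Markov's inequality,
$$\limsup_{n\to\infty}\mathbb P(N\ge e^{\gamma T_n})\le\frac{C}{\delta\sqrt{M\gamma}}.$$
Let $M\to\infty$. □

With a separate budget at each site, every recombination is feasible. The label then needs only each group's rounded excess over its own minimum loss, so there are at most $(T_n+2)^M$ labels. The first condition in (20) can be replaced by $T_n\to\infty$, and such a sequence exists whenever $m/n\to0$. The rest of this appendix and the proof of Theorem 4.3 are unchanged, which proves Remark 3.

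**Lemma D.3.** *Let $h$ be convex on $\mathbb R^n$, with gradient of at most linear growth. Let $\Pi$ be the projection onto a compact convex set $\mathcal K$. For $\phi\ge0$, put $\zeta^\phi=\zeta\cos\phi+\zeta'\sin\phi$. Then*
$$\mathbb E\|\Pi\nabla h(\zeta)-\Pi\nabla h(\zeta^\phi)\|\le\phi\sqrt{w(\mathcal K)\,\mathbb E\langle\zeta,\nabla h(\zeta)\rangle}.$$

**Proof.** First convolve $h$ and $\Pi$ with a smooth probability density of small compact support. The map $\Pi$ is a 1-Lipschitz gradient of a convex function. Its smoothed version therefore takes values in $\mathcal K$ and has a symmetric Jacobian $J$ with $0\preceq J\preceq I$.

Write $H=\nabla^2h\succeq0$, and evaluate $J$ at $\nabla h$. The Jacobian of $\Pi\circ\nabla h$ is $JH$, and
$$\|JH\|_F^2=\operatorname{tr}(JH^2J)\le\|H\|_{\rm op}\operatorname{tr}(J^2H)\le\operatorname{tr}(H)\operatorname{tr}(JH).$$
Gaussian integration by parts gives
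$$\mathbb E\operatorname{tr}H=\mathbb E\langle\zeta,\nabla h(\zeta)\rangle,\qquad\mathbb E\operatorname{tr}(JH)=\mathbb E\langle\zeta,\Pi\nabla h(\zeta)\rangle\le w(\mathcal K).$$

We now use the rotation argument of Maurey and Pisier (Pisier, 1986). At each angle, $\zeta^\phi$ and its derivative in $\phi$ are independent standard normal vectors. Integrating along the rotation bounds the left side of the lemma by $\phi\,\mathbb E\|JH\|_F$. Cauchy–Schwarz proves the claim for the smoothed maps.

As the smoothing vanishes, the projections converge uniformly. The gradients converge almost everywhere, with a common linear bound. Dominated convergence completes the proof. □

**Proof of Theorem 5.1.** Put $y^{(i)}=y+\zeta_i/\sqrt n$ for $i=1,2$.

*Step 1: stability under a small perturbation.* We claim that
$$\mathbb E\|\widehat c(y^{(1)})-\widehat c(y^{(2)})\|^2=o(n).\tag{21}$$
Fix $\delta>0$ and $\lambda>1$, and set $\rho=T_n/\lambda$. Represent $y$ as $z+\sqrt{\rho/n}\,\zeta'$, where $z=\mu+\sqrt{1-\rho/n}\,\zeta$. Then $y^{(i)}=z+s\xi^{(i)}$ with $s^2=(\rho+1)/n$. The vectors $\xi^{(i)}$ are standard normal and jointly independent of $z$. Their coordinatewise correlation is $\cos\phi=\rho/(\rho+1)$, so $\phi^2\le5/\rho$.

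Put $\Gamma=\langle\xi^{(1)},\widehat c(y^{(1)})-\widehat c(z)\rangle$. Optimality of $\widehat c(y^{(1)})$ at $y^{(1)}$ gives
$$0\le\|z-\widehat c(y^{(1)})\|^2-f(z)\le2s\Gamma.$$
Since $\mathbb E[\xi^{(1)}\mid y^{(1)}]=s(y^{(1)}-\mu)/(1+1/n)$,
$$\mathbb E\Gamma=s\,\mathrm{df}(1+1/n)\le Csn.\tag{22}$$
By Markov's inequality and symmetry, both fits $\widehat c(y^{(i)})$ belong to $\mathcal V_{T_n}(z)$ with probability at least $1-C/\lambda$ for large $n$.

Given $z$, let $\mathcal K$ be the convex hull of a maximal $\delta\sqrt n$-separated subset of $\mathcal V_{T_n}(z)$. Every point of $\mathcal V_{T_n}(z)$ is within $\delta\sqrt n$ of $\mathcal K$ and has norm at most $2\|z\|+\sqrt{T_n}$. Lemma D.2 gives $w(\mathcal K)=o_P(\sqrt{nT_n})$.

Apply Lemma D.3 conditionally on $z$, with $h(x)=g(z+sx)/(2s)$. Its gradient is $\widehat c(z+sx)$ almost everywhere. By (22),
$$\begin{aligned}
\Big(\mathbb E\big[\|\Pi\widehat c(y^{(1)})-\Pi\widehat c(y^{(2)})\|\,\big|\,z\big]\Big)^2
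&\le\phi^2\,w(\mathcal K)\,\mathbb E[\Gamma\mid z]\\
&=O(1/\rho)\,o_P(\sqrt{nT_n})\,O_P(\sqrt{n\rho})=o_P(n).
\end{aligned}$$
Consequently,
$$\limsup_{n\to\infty}\mathbb P\big(\|\widehat c(y^{(1)})-\widehat c(y^{(2)})\|>3\delta\sqrt n\big)\le C/\lambda.$$
The left side does not depend on $\lambda$, so it is zero for every $\delta$. The bound $\|\widehat c(y^{(i)})\|\le\|y^{(i)}\|$ supplies uniform integrability, and (21) follows.

*Step 2: the diameter.* Define
$$\bar c=\mathbb E[\widehat c(y^{(1)})\mid y],\qquad\Delta=g(y^{(1)})-g(y)-\frac{2\langle\zeta_1,\bar c\rangle}{\sqrt n}.$$
The Poincaré inequality and (21) give $\mathbb E\operatorname{Var}(\Delta\mid y)\to0$. Jensen's inequality gives $\mathbb E[\Delta\mid y]\ge0$, and (4) gives $\mathbb E\Delta\le C$.

Fix $T,\delta,\lambda>0$. Suppose that $\mathbb E[\Delta\mid y]\le\lambda$, and that some $c\in\mathcal V_T(y)$ has $\|c-\bar c\|\ge\delta\sqrt n$. By (3), $\Delta\ge2\langle\zeta_1,c-\bar c\rangle/\sqrt n-T$. Hence
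$$\operatorname{Var}(\Delta\mid y)\ge\mathbb P(\Delta\ge\lambda+1\mid y)\ge\mathbb P(2\delta Z\ge\lambda+1+T).$$
The last quantity is a positive constant, so the supposed event has probability tending to zero. Since $\mathbb P(\mathbb E[\Delta\mid y]>\lambda)\le C/\lambda$, letting $\lambda\to\infty$ gives
$$\sup_{c\in\mathcal V_T(y)}\|c-\bar c\|=o_P(\sqrt n).\qquad\square$$

## E. Proof of Proposition 5.2

Write $x=X$ and $\Lambda_\pm=\sup_{s\ge0}\{R(0)-R(\pm s)\}$, so that $\Lambda_n^\sigma=\max(\Lambda_+,\Lambda_-)$. With $r^s=\varepsilon-sx-\widehat c(\varepsilon-sx)$,
$$\Lambda_+\le2\int_0^\infty\langle x,r^s\rangle_+\,ds.$$
For fixed $s$, the vectors $z=(\varepsilon-sx)/\sqrt{1+s^2}$ and $z'=(x+s\varepsilon)/\sqrt{1+s^2}$ are independent and standard normal. By homogeneity and orthogonality,
$$\langle x,r^s\rangle=\langle z'-sz,\ z-\widehat c(z)\rangle\overset d=\rho Z-s\rho^2,$$
where $\rho=\sqrt{f(\zeta)}$ is independent of $Z\sim N(0,1)$. Since $2\int_0^\infty(\rho Z-s\rho^2)_+\,ds\le Z_+^2$, Tonelli's theorem gives $\mathbb E\Lambda_+\le1/2$. The same holds for $\Lambda_-$ by symmetry. Therefore
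$$\mathbb E\Lambda_n^\sigma\le1-\mathbb E\min(\Lambda_+,\Lambda_-)\le1.\tag{23}$$

For the second claim, condition on an $\varepsilon$ with $\|\varepsilon\|^2\le2n$ and $\operatorname{diam}\mathcal V_T(\varepsilon)\ge\delta\sqrt n$. Choose $c\in\mathcal V_T(\varepsilon)$ such that $r'=\varepsilon-c$ satisfies $\|r'-r\|\ge\delta\sqrt n/2$. The pair
$$n^{-1/2}\big(\langle x,r'-r\rangle,\ \langle x,r'+r\rangle\big)$$
is centered Gaussian with bounded variances. The first variance is at least $\delta^2/4$, and the covariance lies in $[0,T/n]$.

Thus, with probability bounded away from zero, the first coordinate exceeds the absolute value of the second by $2\sqrt{2(T+1)}$, and also $\|x\|^2\le2n$. On this event,
$$\langle x,r'\rangle\ge\sqrt{2n(T+1)},\qquad\langle x,r\rangle\le-\sqrt{2n(T+1)}.$$
Put $\theta_+=\langle x,r'\rangle/\|x\|^2>0$ and $\theta_-=\langle x,r\rangle/\|x\|^2<0$. Using the fits $c$ and $\widehat c(\varepsilon)$ at these two points gives $R(\theta_\pm)\le R(0)-1$.

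Hence $\liminf\mathbb P(\min(\Lambda_+,\Lambda_-)\ge1)>0$, and (23) gives $\limsup\mathbb E\Lambda_n^\sigma<1$. Finally, $\theta_\pm=O_P(n^{-1/2})$ and $\widehat a=\|r\|^2/n\ge0$. A convex quadratic cannot fall below its value at zero on both sides of zero, so (1) fails. □
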